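# A Short Proof of the Local Search Guarantees for Balanced Submodular Clusterings

Claude

*Autonomous unpublished manuscript*

## Abstract

Narasimhan and Bilmes showed that the principal partition of a submodular function supplies local moves for balanced clustering, and gave an $O(|V|^2|E|)$ bound for finding these moves in a bipartite object-feature graph. We give a short proof of this result. The guarantees on the moves, including the partial converse, follow from one identity and one factorization, with no case analysis. The time bound follows from an algorithm with two rules, whose analysis uses no maximum flow or parametric flow theorem. We also correct the flow network of the original argument.

## 1 Introduction

A clustering of a finite data set should separate its parts cheaply, and no part should be tiny. The usual compromise is to divide the cost of separation by a measure of balance, which gives the ratio cut and the normalized cut. Both are hard to minimize, so it is natural to improve an existing bipartition by transferring a set of objects from one side to the other.

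Building on work of Patkar and Narayanan [2] for graph cuts, Narasimhan and Bilmes [1] analyzed such transfers for submodular costs. Their main result has four parts:

- A transfer of maximum average gain improves the ratio cut and does not worsen the normalized cut.
- A partial converse holds for transfers that improve the normalized cut by enough.
- The maximum average gain can be read off the principal partition.
- The principal partition can be computed in polynomial time, and in time $O(|V|^2|E|)$ for an object-feature graph.

In [1] these are Proposition 1 with Corollary 2, Proposition 3, Proposition 4, and Section 4. In this paper we prove all four parts, keeping that numbering. The only external result used is polynomial-time submodular minimization, and it is needed only for computing with a general cost given by an oracle.

## 2 Preliminaries and Prior Work

Let $V$ be a finite set of objects with positive weights $w$. We write $w(X)=\sum_{v\in X}w(v)$, and likewise for other functions on elements. Put $W=w(V)$. The cost $\Gamma_c:2^V\to\mathbb R$ satisfies $\Gamma_c(\emptyset)=0$, is symmetric, meaning $\Gamma_c(X)=\Gamma_c(V\setminus X)$, and is submodular:
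$$\Gamma_c(X)+\Gamma_c(Y)\ge\Gamma_c(X\cap Y)+\Gamma_c(X\cup Y).$$
Taking $Y=V\setminus X$ shows that $\Gamma_c\ge0$. We name a bipartition by its first side $X$, where $\emptyset\ne X\subsetneq V$. The two criteria are
$$\mathsf{ratioCut}(X)=\frac{\Gamma_c(X)}{w(X)\,w(V\setminus X)},\qquad 
\mathsf{normCut}(X)=\frac{\Gamma_c(X)}{\min\{w(X),w(V\setminus X)\}}.$$

The main example is the *Bipartite Adjacency Cut*. A bipartite graph $(V,F,E)$ joins objects to features, and the features have positive weights $w_F$. We assume that $E\neq\emptyset$ and that every feature has a neighbor. Let $\delta(X)$ be the set of features with neighbors in both $X$ and $V\setminus X$. The cost is $\Gamma_c(X)=w_F(\delta(X))$.

Propositions 1 and 4 go back to the graph case in [2]. The proofs in [1] of Corollary 2 and Proposition 3 distinguish two and three cases, according to which side is lighter before and after the transfer. We remove these cases by factoring out the quotient $\Gamma_c(X)/w(X)$. This quotient and its linearization are standard in cut improvement: see Lang and Rao [3], the survey [4], and [5] for hypergraphs.

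For the computation, [1] invokes the parametric flow algorithm of Gallo, Grigoriadis and Tarjan [6]. The simplest alternative we know is the parametric breadth-first search of Beines et al. [7], which is the closest predecessor of Section 4. It also raises the parameter while routing flow along a tree toward the sink. It handles more general networks, and uses an initial maximum flow, flows stored as functions of the parameter, contraction, and procedures for repairing the tree. Our version needs none of these, and a single count of pointer movements bounds its running time.

The ingredients are classical. The network is Lawler's [8]. Proportional sharing of flow, and its relation to the principal partition, come from Megiddo [9] and Fujishige [10]. Labels and arc pointers come from Goldberg and Tarjan [11], and were used for parametric augmenting paths by Ahuja and Orlin [12]. Bounding path lengths by one side of a bipartite graph is an idea of Gusfield, Martel and Fernández-Baca [13].

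## 3 Local Moves and the Principal Partition

Fix a bipartition $(V_1,V_2)$ with both sides nonempty. A *move* is a nonempty proper subset $U\subsetneq V_1$, and it replaces $V_1$ by $V_1\setminus U$. For nonempty $U,X\subseteq V_1$, define the *average gain*, its maximum, and the *quotient* by
$$g(U)=\frac{\Gamma_c(V_1)-\Gamma_c(V_1\setminus U)}{w(U)},\qquad 
\mu=\max_{\emptyset\ne U\subseteq V_1}g(U),\qquad 
q(X)=\frac{\Gamma_c(X)}{w(X)}.$$
The *principal partition* is given by the minimizers, as the real number $\lambda$ varies, of
$$h_\lambda(X)=\Gamma_c(X)-\lambda w(X),\qquad X\subseteq V_1.$$

For nonempty $U\subseteq V_1$ and $X=V_1\setminus U$, the definitions give the identity
$$h_\lambda(X)-h_\lambda(V_1)=w(U)\,\bigl(\lambda-g(U)\bigr).\tag{1}$$
When $U$ is a move and $\lambda=q(V_1)=g(V_1)$, it reads
$$w(X)\,\bigl(q(X)-q(V_1)\bigr)=w(U)\,\bigl(g(V_1)-g(U)\bigr).\tag{2}$$

Now let $t=w(V\setminus X)$ be the weight of the receiving side, which every move increases. The criteria factor as
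$$\mathsf{ratioCut}(X)=q(X)\cdot\frac1t,\qquad 
\mathsf{normCut}(X)=q(X)\cdot\max\Bigl\{1,\frac Wt-1\Bigr\}.\tag{3}$$

**Proposition 1** ([2; 1]). *If a move $U$ has $g(U)=\mu$, then $\mathsf{ratioCut}(V_1\setminus U)\le\mathsf{ratioCut}(V_1)$. The inequality is strict if $\Gamma_c(V_1)>0$.*

*Proof.* Since $g(U)\ge g(V_1)$, equation (2) shows that $q$ does not increase. The factor $1/t$ in (3) strictly decreases. □

The condition $\Gamma_c(V_1)>0$ is omitted in [1]. It is necessary, since a ratio cut of zero cannot decrease.

**Corollary 2** ([1]). *For the same move, $\mathsf{normCut}(V_1\setminus U)\le\mathsf{normCut}(V_1)$.*

*Proof.* Neither factor of $\mathsf{normCut}$ in (3) increases. □

The partial converse comes from the same factorization, because multiplying by $t^2$ turns the second factor into an increasing function.

**Proposition 3** ([1]). *Let $U$ be a move and let $\alpha=w(V_2)/w(V_2\cup U)$. If*
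$$\mathsf{normCut}(V_1\setminus U)\le\alpha^2\,\mathsf{normCut}(V_1),$$
*then $q(V_1\setminus U)\le q(V_1)$. The inequality is strict if $\Gamma_c(V_1)>0$.*

*Proof.* The hypothesis says that the move does not increase
$$t^2\,\mathsf{normCut}(X)=q(X)\cdot\max\{t^2,\ t(W-t)\}.$$
The last factor is positive and strictly increasing in $t$, being $t(W-t)$ up to $W/2$ and $t^2$ afterwards. So $q$ cannot increase, and it must decrease if it was positive. □

It remains to locate $\mu$ in the principal partition.

**Proposition 4** ([2; 1]). *We have $\lambda=\mu$ if and only if $h_\lambda$ is minimized both by $V_1$ and by some $Z\subsetneq V_1$. Every such $Z$ has $g(V_1\setminus Z)=\mu$.*

*Proof.* By (1), $V_1$ is a minimizer exactly when $\lambda\ge g(U)$ for all nonempty $U\subseteq V_1$, and $Z$ ties with $V_1$ exactly when $\lambda=g(V_1\setminus Z)$. Together these say that $\lambda$ is the maximum of $g$, attained at $V_1\setminus Z$. □

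## 4 Computing the Principal Partition

**Theorem 5.** *One can compute in polynomial time a chain of subsets of $V_1$ that contains a minimizer of $h_\lambda$ for every real $\lambda$. For the Bipartite Adjacency Cut, time $O(|V|^2|E|)$ suffices, with arithmetic operations at unit cost.*

*Proof for a general cost.* This is the standard method of Eisner and Severance [14]. We use the fact that a submodular function given by a value oracle can be minimized in strongly polynomial time [15].

Suppose that $X$ minimizes $h_a$ and $Y$ minimizes $h_b$, where $a<b$. By optimality and submodularity,
$$0\ge h_a(X)-h_a(X\cap Y)+h_b(Y)-h_b(X\cup Y)\ge(b-a)\,w(X\setminus Y),$$
so $X\subseteq Y$.

Start with $X=\emptyset$ and $Y=V_1$, which are optimal for sufficiently small $a$ and large $b$. Given such a pair $X\subsetneq Y$, solve $h_\lambda(X)=h_\lambda(Y)$ for $\lambda\in[a,b]$, and find a minimizer $Z$ of $h_\lambda$. If $Z$ ties with $X$, then by linearity in the parameter $X$ is optimal on $[a,\lambda]$ and $Y$ on $[\lambda,b]$. Otherwise $a<\lambda<b$ and $X\subsetneq Z\subsetneq Y$, and we recurse on $(X,Z)$ and $(Z,Y)$. The sets found form a chain, so there are fewer than $2|V_1|$ minimizations. □

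We turn to the Bipartite Adjacency Cut. The network in [1] charges $X$ for every feature adjacent to it, whereas $\Gamma_c$ charges only for $\delta(X)$. The two can give different answers. Take objects $1,2,3$ of unit weight, features with neighborhoods $\{1,2\}$ and $\{2,3\}$ and weights $2$ and $3$, and $\lambda=5/2$. Among subsets of $V_1=\{1,2\}$, the first objective has the unique minimizer $\{1\}$, while $h_\lambda$ has the unique minimizer $V_1$.

We therefore use Lawler's network [8]. Its nodes are the objects and two nodes $f',f''$ for each feature $f$. It has an arc $f'\to f''$ of capacity $w_F(f)$, and arcs $v\to f'$ and $f''\to v$ of infinite capacity for each neighbor $v$ of $f$.

A *flow* assigns nonnegative values to the arcs, respects the capacities, and is conserved at the feature nodes. Let $x(v)$ be its net outflow at the object $v$. An arc is *residual* if it is below capacity, and its reversal is *residual* if the arc carries positive flow. Sending flow along a reversal cancels flow on the arc.

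**Lemma 6.** *Every flow satisfies $x(X)\le\Gamma_c(X)$ for all $X\subseteq V$. Equality holds if no residual path leads from $X$ to $V\setminus X$.*

*Proof.* A feature $f$ contributes to $x(X)$ the flow from $X$ into $f'$ minus the flow from $f''$ into $X$. By conservation this is zero for $f\notin\delta(X)$, and it is always at most $w_F(f)$.

For $f\in\delta(X)$, infinite arcs lead from $X$ to $f'$ and from $f''$ to $V\setminus X$. If there is no residual path from $X$ to $V\setminus X$, then $f'\to f''$ is saturated, no flow enters $f'$ from $V\setminus X$, and no flow enters $X$ from $f''$. The contribution is then exactly $w_F(f)$. □

**The algorithm.** Start with the zero flow. Each node $u$ has a label $\ell(u)$, initially $0$. It also has a fixed list of the arcs leaving it, reversals included, and a pointer to the first of them. An arc $(u,u')$ in this list is *downhill* if it is residual and $\ell(u)>\ell(u')$.

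An object of $V_1$ is *live* until its label reaches $3|V|$, and *dead* from then on. Objects of $V_1$ without neighbors receive the label $3|V|$ at the outset.

While there is a live object, follow the pointers from every live object along downhill arcs, stopping at $V_2$. Then apply one of two rules.

- **Advance.** If some path stops at a node $u\notin V_2$ because its pointer arc is not downhill, move the pointer of $u$ to the next arc. If the list is exhausted, return the pointer to the first arc and add $1$ to $\ell(u)$.
- **Send.** Otherwise all the paths reach $V_2$. Send $\varepsilon w(v)$ along the path from each live object $v$ simultaneously, with $\varepsilon$ as large as feasibility allows.

The number $\varepsilon$ is positive because the arcs used are residual, and finite because $x(V_1)\le\Gamma_c(V_1)$. Let $\tau$ be the running total of the numbers $\varepsilon$, and let $\theta(v)$ be the value of $\tau$ when $v$ dies. The output is the chain of sets
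$$X_\lambda=\{v\in V_1:\theta(v)\le\lambda\}.$$

*Proof of Theorem 5 for the Bipartite Adjacency Cut.* We use twice the fact that a simple path has at most two consecutive feature nodes.

*Running time.* Labels decrease along the paths followed, so a pointer advances only at a node with label below $3|V|$. Each list is therefore traversed at most $3|V|$ times. The lists have total length $4|E|+2|F|\le6|E|$, so there are $O(|V||E|)$ Advances. A Send leaves an arc on one of its paths non-residual, so it is followed by an Advance. Hence there are $O(|V||E|)$ steps.

In each step, the path from a live object either stops or meets another live object within three arcs. The paths thus form a forest with at most $3|V|$ arcs, which we can trace afresh in time $O(|V|)$. Summing weights from its leaves to its roots gives $\varepsilon$ and the new flow, also in time $O(|V|)$. The total is $O(|V|^2|E|)$.

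*Correctness.* The algorithm maintains the following invariant:

> Labels drop by at most $1$ along any residual arc, and no arc that precedes a pointer in its list is downhill.

Indeed, a Send creates residual arcs only by reversing downhill arcs, and these reversals go uphill. An Advance passes only an arc that is not downhill. When it raises $\ell(u)$, no arc leaving $u$ was downhill, so the drop along each residual arc leaving $u$ becomes at most $1$, and the pointer is reset. The drop along arcs entering $u$ only decreases.

A simple path ending in $V_2$ has fewer than $3|V|$ arcs, and labels on $V_2$ stay at $0$. By the invariant, no dead object has a residual path to $V_2$. Just before a Send, and at termination, every live object has such a path. At these moments the set $D$ of dead objects therefore has no residual path to $V\setminus D$, and Lemma 6 gives $x(D)=\Gamma_c(D)$.

A live object has $x(v)=\tau w(v)$, and a dead one keeps $x(v)=\theta(v)w(v)$ forever. So all these equalities still hold for the final flow. Each $X_\lambda$ is empty, or is $V_1$, or is the dead set at the Send that first takes $\tau$ above $\lambda$. Hence the final flow has $x(X_\lambda)=\Gamma_c(X_\lambda)$ for every $\lambda$. Applying Lemma 6 to this flow, we get for every $X\subseteq V_1$
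$$h_\lambda(X)\ \ge\ \sum_{v\in X}\bigl(\theta(v)-\lambda\bigr)w(v)\ \ge\ \sum_{v\in X_\lambda}\bigl(\theta(v)-\lambda\bigr)w(v)\ =\ h_\lambda(X_\lambda).\qquad\square$$

The chain now supplies the local search step.

**Corollary 7.** *Within the time bounds of Theorem 5, one can find a set $U^*$ with $g(U^*)=\mu$, and also the best nonempty member of the chain under either criterion. If $\Gamma_c(V_1)>0$ and some move satisfies the hypothesis of Proposition 3, then $U^*$ is a move and strictly lowers both criteria.*

*Proof.* For $\lambda<\mu$, the minimizer in the chain differs from $V_1$ by (1). The chain is finite, so letting $\lambda$ increase to $\mu$ shows that some member $Z\ne V_1$ minimizes $h_\mu$. By Proposition 4, $g(V_1\setminus Z)=\mu$. Both searches therefore require only evaluating the at most $|V|+1$ members of the chain.

Under the additional hypothesis, Proposition 3 and (2) give $\mu>g(V_1)$. Thus $U^*\ne V_1$, and (2) gives $q(V_1\setminus U^*)<q(V_1)$. Both criteria strictly decrease by (3). □
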